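# A Short Proof of the Optimality of Conditional Randomized Response under Sequence Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated data stream can be released privately by limiting how far each output moves an observer's belief. The main design theorem of Jiang, Li and Tandon for Sequence Information Privacy asserts that conditional randomized response (CRR) minimizes every metric distortion under this limit. Their argument uses the Karush–Kuhn–Tucker (KKT) conditions. This paper gives a proof in two elementary steps: every private mechanism is a post-processing of CRR, and no post-processing can improve an output that is correct more than half of the time. The theorem is false as printed, because CRR can violate the privacy constraint. For every positive budget, the proof shows that this is the only obstruction: CRR is optimal whenever it is feasible.

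## I. Introduction

Sensors, wearables and location services report sensitive data as it is generated. Local Differential Privacy (LDP) protects such reports without reference to their distribution. Context-aware notions such as Local Information Privacy (LIP) [2], [3] instead bound the ratio of an observer's posterior to the prior. Jiang, Li and Tandon [1] carried this idea over to streams under the name Sequence Information Privacy (SIP).

Their central design result, [1, Theorem 4], gives the best mechanism for each time step in closed form. It cannot be proved exactly as printed, since the mechanism exceeds its budget when some data value is too unlikely. The same authors have reported this defect in the one-shot setting [4]. What remains is to decide when the mechanism is optimal, and to explain why.

This paper makes three contributions:

- It proves the optimality claim for every alphabet, correlation model, query, distance and budget for which the claim is true. Competing mechanisms may use the whole history and have any output distribution.
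- It replaces the KKT computation by one channel identity and one use of the triangle inequality. The proof relies on no outside result and also gives uniqueness.
- It shows that the unrestricted statement cannot be rescued by a different formula: for some beliefs, no mechanism is optimal for all queries.

## II. System and Threat Model

### A. System Setup

The model is that of [1]. The stream $\mathbf X_1^T$ has an arbitrary known distribution, and each entry lies in a finite set $\mathcal X$. At time $k$, the system releases $Y_k\in\mathcal X$ with probabilities $a_k(y_k\mid\mathbf x_1^k,\mathbf y_1^{k-1})$. Releases do not depend on future data, so

$$\Pr(\mathbf y_1^T\mid\mathbf x_1^T)=\prod_{k=1}^T a_k(y_k\mid\mathbf x_1^k,\mathbf y_1^{k-1}).\tag{1}$$

This is the *instantaneous* setting. In the *batched* setting, each symbol is replaced by a block of $w$ symbols.

### B. Adversary Model

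The adversary knows the data distribution and the mechanisms, and sees every output. Its *belief state* about the current value is

$$\beta(x)=\Pr(X_k=x\mid\mathbf Y_1^{k-1}=\mathbf y_1^{k-1}).$$

Write $\mathcal S=\{x:\beta(x)>0\}$ and $\beta_{\min}=\min_{x\in\mathcal S}\beta(x)$.

## III. Privacy Definition and Comparison with Existing Results

### A. Sequence and Instantaneous Leakages

**Definition 1** ([1]). The sequence leakage and the instantaneous leakage are

$$\mathcal L(\mathbf Y_1^T\to\mathbf X_1^T)=\max\left|\log\frac{\Pr(\mathbf x_1^T\mid\mathbf y_1^T)}{\Pr(\mathbf x_1^T)}\right|,$$

$$\mathcal L(Y_k\to\mathbf X_1^k)=\max\left|\log\frac{\Pr(\mathbf x_1^k\mid\mathbf y_1^k)}{\Pr(\mathbf x_1^k\mid\mathbf y_1^{k-1})}\right|.$$

The maxima range over outputs of positive probability and inputs for which the denominator is positive.

The next fact explains why mechanisms are designed one step at a time. The optimality proof does not use it.

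**Proposition 1** ([1, Theorem 1]). *If $\mathcal L(Y_k\to\mathbf X_1^k)\le\epsilon_k$ for all $k$, then $\mathcal L(\mathbf Y_1^T\to\mathbf X_1^T)\le\sum_k\epsilon_k$.*

Appendix A recalls the chain-rule argument.

### B. Comparison with Existing Results

**Optimality arguments.** At a single time step, CRR is the prior-aware randomized response of the LIP literature [2], [3]. The binary case is treated in [2] through monotonicity on the feasible region and its boundary. For general alphabets, [1] differentiates $2|\mathcal X|^2$ ratio constraints and proposes KKT multipliers. That argument imposes no condition on $\beta$, so by Example 1 below it is incomplete. It also does not show where the triangle inequality is needed.

I know of no earlier proof along the lines given here. My comparison is with the arXiv texts of [1] and [2]. I have not examined the proofs in [3], [4] or the journal version of [1].

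**Feasibility.** The need for a condition on the smallest prior probability is known [4]. The largest posterior-to-prior ratio of CRR also appears in Grosse et al. [5, Proposition 2], as the upper bound on that ratio implied by a lower bound. No novelty is claimed for the feasibility threshold.

**Post-processing.** The first step of the proof is Doeblin's classical splitting of a Markov kernel. Its link with degraded erasure channels is recorded in [6, Lemma 6]. The strategy of comparing all private mechanisms with post-processings of a single one is familiar from differential privacy, notably from Ghosh, Roughgarden and Sundararajan [7] and Kairouz, Oh and Viswanath [8].

**Metric medians.** The second step is the majority principle of location theory, usually credited to Witzgall [9]: a point carrying at least half of the mass minimizes expected distance. The observation that connects the two steps is that feasibility of CRR forces such a majority.

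## IV. Utility-Privacy Tradeoff for Instantaneous Release

### A. Problem Formulation

Fix a time $k$, the earlier mechanisms, and an output history $\mathbf y_1^{k-1}$ of positive probability. Condition all probabilities on this history, and abbreviate

$$X=X_k,\quad Y=Y_k,\quad\epsilon=\epsilon_k,\quad t=e^{-\epsilon},\quad q(y)=\Pr(Y=y).$$

**Privacy metric.** By Bayes' rule, the leakage at this step is at most $\epsilon$ exactly when

$$t\,q(y)\le a(y\mid\mathbf x_1^k)\le t^{-1}q(y)\tag{2}$$

for all $y$ and all $\mathbf x_1^k$ of positive probability. Such a mechanism is called *feasible*.

**Utility function.** Let $Q$ be any query. Let $D$ be nonnegative and symmetric, vanish on the diagonal, and satisfy the triangle inequality. Then $d(x,y)=D(Q(x),Q(y))$ has the same four properties. The design problem, numbered (15) in [1], is

$$\min_a\ E[d(X,Y)]\quad\text{subject to (2)}.\tag{3}$$

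### B. Conditional Randomized Response Mechanism

CRR keeps the true value with probability $1-t$, and otherwise releases a fresh sample from the belief state:

$$R(y\mid x)=(1-t)\,\mathbf 1\{y=x\}+t\,\beta(y).\tag{4}$$

This is Algorithm 1 of [1]. The display in [1, Theorem 4] has $\beta(x)$ in place of $\beta(y)$ off the diagonal. That is a misprint, since its rows all sum to one only for uniform $\beta$.

**Theorem 1.** *Let $\epsilon>0$, and let $Q$ and $D$ be as above. The following are equivalent:*

*(a) CRR is an optimal solution of (3).*

*(b) CRR is feasible.*

*(c) $\beta_{\min}\ge 1/(1+e^{\epsilon})$.*

*In that case the optimal value is $e^{-\epsilon}\sum_{x,y}\beta(x)\beta(y)d(x,y)$. If moreover $d(x,y)>0$ for all $x\ne y$, then CRR is the only optimal mechanism, up to inputs of probability zero.*

The proof is in Appendix B. It rests on the following observations:

- The lower constraint in (2) says that every row of a feasible mechanism contains the common part $tq$. So the mechanism can be run by ignoring its input with probability $t$. CRR discards nothing beyond this, and can therefore simulate it.
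- The upper constraint, applied to CRR, is condition (c). It implies that, given the output of CRR, the input equals that output with probability above $1/2$.
- Moving an output by a distance $r$ costs $r$ when the output was correct and saves at most $r$ otherwise. On average, it cannot help.

**Remark (zero budget).** If $\epsilon=0$, a mechanism is feasible exactly when $Y$ is independent of the data. Its cost is then $\sum_y q(y)E[d(X,y)]$. CRR has $q=\beta$, so it is optimal exactly when every $y\in\mathcal S$ minimizes $E[d(X,y)]$ over $\mathcal X$. Together with Theorem 1, this decides every instance of [1, Theorem 4].

Condition (c) can be guaranteed in advance for a whole stream.

**Corollary 1.** *Suppose that $\epsilon_k>0$ and $\Pr(X_k=x\mid\mathbf X_1^{k-1}=\mathbf x_1^{k-1})\ge1/(1+e^{\epsilon_k})$ for all $k$, $x$ and $\mathbf x_1^{k-1}$. Then CRR solves (3) at every step, and its sequence leakage is at most $\sum_k\epsilon_k$.*

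*Proof.* By (1), each $\beta(x)$ is an average of these transition probabilities, so (c) holds. Apply Theorem 1 and Proposition 1. ∎

### C. Belief States with Unlikely Values

Two examples, both at time $k=1$, show that the restriction is unavoidable.

**Example 1 (the printed theorem fails).** Let $\mathcal X=\{0,1\}$, $\beta(1)=0.1$ and $e^\epsilon=2$. CRR has $R(1\mid1)=0.55$ and $q(1)=0.1$. Their ratio is $5.5>2$, so CRR is not feasible.

**Example 2 (no query-independent formula works).** Let $\beta$ be uniform on $\{1,2,3\}$ and let $1<e^\epsilon<3/2$. Take $D(u,v)=|u-v|$ and $Q_j(x)=\mathbf 1\{x=j\}$. By (2), a feasible mechanism has $\Pr(X=Y=j)\le e^\epsilon q(j)/3$. Its cost for $Q_j$ is therefore

$$\frac13+q(j)-2\Pr(X=Y=j)\ \ge\ \frac13+q(j)\Big(1-\frac{2e^\epsilon}{3}\Big).$$

A constant output other than $j$ is feasible and costs $1/3$. Hence every mechanism optimal for $Q_j$ has $q(j)=0$. No mechanism satisfies this for all three values of $j$.

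## V. Utility-Privacy Tradeoff for Batched Release

A batch is a single symbol of the alphabet $\mathcal X^w$. Theorem 1 assumes nothing about the alphabet beyond finiteness, so it applies directly.

**Corollary 2.** *For a positive budget, any query on batches and any $D$ as above, CRR on $\mathcal X^w$ is optimal for the current batch if and only if every possible batch has belief at least $1/(1+e^\epsilon)$.*

It is remarked in [1] that the closed form does not extend to batches. For these distances, the only obstacle is feasibility. The obstacle is substantial, since the condition allows at most $1+e^\epsilon$ possible batches.

## VI. Conclusion and Future Works

For a positive budget, CRR minimizes every metric distortion exactly when it meets its own privacy constraint. It can simulate every competitor, and its output is already a median of the posterior. Below the threshold, the optimum can depend on the query. A natural next step is to find the distances that still admit a closed form there.

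## References

[1] B. Jiang, M. Li and R. Tandon, "Online context-aware data release with sequence information privacy," arXiv:2307.14388, 2023.

[2] B. Jiang, M. Li and R. Tandon, "Context-aware data aggregation with localized information privacy," arXiv:1804.02149, 2018.

[3] B. Jiang, M. Seif, R. Tandon and M. Li, "Context-aware local information privacy," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

[4] B. Jiang, M. Li and R. Tandon, "Correction to 'Local information privacy and its applications to data aggregation'," arXiv:2410.12309, 2024.

[5] L. Grosse, S. Saeidian, P. Sadeghi, T. J. Oechtering and M. Skoglund, "Quantifying privacy via information density," arXiv:2402.12967, 2024.

[6] A. Makur, "Coding theorems for noisy permutation channels," arXiv:2007.07507, 2020.

[7] A. Ghosh, T. Roughgarden and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *SIAM J. Comput.*, vol. 41, 2012.

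[8] P. Kairouz, S. Oh and P. Viswanath, "Extremal mechanisms for local differential privacy," arXiv:1407.1338, 2014.

[9] C. Witzgall, "Optimal location of a central facility: Mathematical models and concepts," National Bureau of Standards Report 8388, 1964.

## Appendix A: Proof of Proposition 1

By Bayes' rule and (1),

$$\frac{\Pr(\mathbf x_1^T\mid\mathbf y_1^T)}{\Pr(\mathbf x_1^T)}=\prod_{k=1}^T\frac{a_k(y_k\mid\mathbf x_1^k,\mathbf y_1^{k-1})}{\Pr(y_k\mid\mathbf y_1^{k-1})}.$$

By (2), applied successively for $k=1,\dots,T$, the $k$-th factor lies in $[e^{-\epsilon_k},e^{\epsilon_k}]$. ∎

## Appendix B: Proof of Theorem 1

Here $0<t<1$. An optimal solution is feasible, so (a) implies (b).

**(b) is equivalent to (c).** By (4), the output distribution of CRR is $\beta$. For $x,y\in\mathcal S$, the ratio $R(y\mid x)/\beta(y)$ equals $t$ if $y\neq x$, and $t+(1-t)/\beta(x)$ if $y=x$. Thus the lower bound in (2) always holds. The upper bound holds exactly when $(1-t)/\beta_{\min}\le t^{-1}-t$, that is,

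$$\beta_{\min}\ge\frac{t}{1+t}=\frac1{1+e^\epsilon}.$$

**(c) implies (a).** Take any feasible mechanism, with output $Y$ and output distribution $q$. Put $A(y\mid x)=\Pr(Y=y\mid X=x)$ for $x\in\mathcal S$.

*Step 1: $A$ is a post-processing of CRR.* Averaging (2) over the past data, given $X=x$, yields $A(y\mid x)\ge tq(y)$. Hence

$$K(y\mid z)=\frac{A(y\mid z)-t\,q(y)}{1-t},\qquad z\in\mathcal S,$$

is a channel, and $\sum_z\beta(z)K(y\mid z)=q(y)$. It follows that

$$\sum_zR(z\mid x)K(y\mid z)=(1-t)K(y\mid x)+t\,q(y)=A(y\mid x).$$

The cost depends only on the law of $(X,Y)$. So we may assume that $X\to Z\to Y$ is a Markov chain in which $Z$ is the output of CRR.

*Step 2: post-processing does not help.* Both $X$ and $Z$ have law $\beta$. By the Markov property, Bayes' rule and (c),

$$\Pr(X=z\mid Z=z,Y=y)=R(z\mid z)=1-t\,(1-\beta(z))\ge\frac1{1+t}.$$

The difference $d(X,Y)-d(X,Z)$ equals $d(Z,Y)$ when $X=Z$. Otherwise it is at least $-d(Z,Y)$, by symmetry and the triangle inequality. Conditioning on $(Z,Y)$ gives

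$$E[d(X,Y)]-E[d(X,Z)]\ \ge\ \frac{1-t}{1+t}\,E[d(Z,Y)]\ \ge\ 0.\tag{5}$$

CRR is feasible by (c), so it is optimal. Its cost follows from (4) and $d(x,x)=0$.

**Uniqueness.** Suppose $d$ is positive off the diagonal. Equality of the costs in (5) forces $Y=Z$ almost surely, so $A=R$ and $q=\beta$. For $y\ne x$, the numbers $a(y\mid\mathbf x_1^{k-1},x)$ are at least $t\beta(y)$ by (2), and their average over the past data is $R(y\mid x)=t\beta(y)$. They therefore equal $t\beta(y)$ for every input of positive probability. Normalization determines the remaining entry, so the mechanism is CRR. ∎
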